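# Every Centrally Symmetric Polytope with Few Vertices Has a Large Cross Polytope Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a centrally symmetric $d$-polytope with at most $2n$ vertices. When $P$ is a random projection of the $n$-dimensional cross polytope and $d\sim\delta n$, Donoho showed that the sections spanned by a small proportion of the vertices are themselves cross polytopes. We ask how much of this survives when $P$ is arbitrary.

We prove that $P$ always has a central section, spanned by vertices, which is exactly a cross polytope and has dimension at least $cd/\log^2(en/d)$. For all $n\ge d$ this is best possible, up to rounding and the value of $c$. In particular, every real quotient of $\ell_1^n$ of dimension at least $\delta n$ contains an *isometric* copy of $\ell_1^k$ with $k\ge c(\delta)n$. The best proportion $k/d$ that can be guaranteed has order $\log^{-2}(e/\delta)$, and it tends to $1/2$ as $\delta$ increases to $1$.

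The proof is topological. We show that a centrally symmetric simplicial complex on $2n$ vertices with VC dimension $k$ has $\mathbf Z_2$-index $O(k\log^2(en/k))$. This is sharp for all $1\le k\le n$, and improves the bound $O(k\log^3 n)$ of Frick, Hosseini, Myzelev, Narnapatti and Vasileuski.

## 1. Introduction

### 1.1. *Sections Which Are Cross Polytopes*

Write $C=C^n$ for the unit ball of $\ell_1^n$. By a $k$-dimensional *cross polytope* we mean an injective linear image of $C^k$. If $A$ is a real $d$ by $n$ matrix of rank $d$, then $P=AC$ is a centrally symmetric $d$-polytope with at most $2n$ vertices, and all such polytopes arise in this way.

Following Donoho [4], we call the intersection of $P$ with a linear subspace spanned by vertices an *intrinsic section*. The section spanned by $k$ independent vertices contains the cross polytope on those vertices and their negatives. Usually it is larger, because the other vertices push it outward. In a hexagon this happens for every independent pair of vertices. In the cube $[-1,1]^d$, a count of facets shows that no section of dimension above $1+\log_2d$ is a cross polytope.

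Random polytopes behave very differently. If $A$ is a random projection and $d\sim\delta n$, then with high probability all intrinsic sections of dimension up to $\rho d$ are cross polytopes, for some $\rho=\rho(\delta)>0$. Most of them remain so over a longer range, a property called *sectional neighborliness* in [4].

That work concerns typical sections of typical polytopes. We turn to the best section of the worst polytope. *Does having few vertices, by itself, force a large section to be a cross polytope?*

### 1.2. *Sections and Optimization*

The question has a counterpart in sparse recovery. Call $S\subset[n]=\{1,\dots,n\}$ *recoverable* if every $x$ supported on $S$ solves

$$\min\|x'\|_1\quad\text{subject to}\quad Ax'=Ax .$$

Call it *uniquely recoverable* if $x$ is always the only solution. Recoverable sets correspond to sections which are cross polytopes; see [5] and Lemma 2.1 below. So we are asking whether every matrix of large rank has a large recoverable set. Nothing is assumed about coherence, conditioning or the lengths of the columns.

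### 1.3. *The Answer in All Dimensions*

Let $\kappa(P)$ be the largest dimension of a central section of $P$ which is a cross polytope. We shall see that it is always attained by an intrinsic section. Let $\kappa(d,n)$ be the minimum of $\kappa(P)$ over centrally symmetric $d$-polytopes with at most $2n$ vertices. Logarithms are natural unless a base is shown.

**Theorem 1.** *For all $1\le d\le n$,*

$$10^{-5}\,\frac{d}{\log^2(en/d)}\ \le\ \kappa(d,n)\ \le\ \left\lceil \frac{49\,d}{\log^2(en/d)}\right\rceil .\tag{1.1}$$

We have not optimized the constants. Random polytopes are neighborly up to dimension of order $d/\log(en/d)$ [16], so for large $n/d$ they are not the worst case. In the proportional-dimensional setting, Theorem 1 gives a threshold function which is valid for all polytopes at once.

**Corollary 1.1.** *For $0<\delta<1$ the limit $\rho_U(\delta)=\lim_{d\to\infty}\kappa(d,\lfloor d/\delta\rfloor)/d$ exists, and*

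$$\frac{10^{-5}}{\log^2(e/\delta)}\le\rho_U(\delta)\le\frac{49}{\log^2(e/\delta)} .$$

*Every centrally symmetric $d$-polytope with $2n$ vertices and $d\ge\delta n$ has $\kappa(P)\ge\rho_U(\delta)d$.*

The lower bound can be stated in several languages.

**Corollary 1.2.** *Let $1\le d\le n$, and let $k$ be the left side of (1.1), rounded up.*

1. *Every real $d$-dimensional quotient of $\ell_1^n$ contains $\ell_1^k$ isometrically.*
2. *Every $d$-dimensional central section of $[-1,1]^n$ has a coordinate projection equal to $[-1,1]^k$.*
3. *Every real matrix $A$ with $n$ columns and rank $d$ has a recoverable set of size $k$. This set is uniquely recoverable if $AC$ is simplicial with $2n$ vertices.*
4. *For every such matrix, some set of at least $d/2$ columns is the union of at most $1+10^5\log^2(2en/d)$ recoverable sets.*

### 1.4. *Complexes*

Convexity plays almost no part in the lower bound. By a *complex* we mean a centrally symmetric subcomplex $K$ of the boundary of $C^n$ with at least one vertex. It *shatters* $S\subset[n]$ if it contains the whole boundary of $\operatorname{conv}\{\pm e_i:i\in S\}$. The largest size of a shattered set is its VC dimension, $\operatorname{vc}(K)$.

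The *genus* $\gamma(X)$ of a symmetric set $X\subset\mathbf R^n\setminus\{0\}$ is the least $m$ for which there is an odd continuous map $X\to\mathbf R^m\setminus\{0\}$. It exceeds the $\mathbf Z_2$-index by one.

**Theorem 2.** *If $K$ is a complex in the boundary of $C^n$ and $\operatorname{vc}(K)=k$, then*

$$\gamma(K)\le 500\,k\log^2(en/k).\tag{1.2}$$

*For all $1\le k\le n$ there is such a complex with $\gamma(K)\ge\frac1{49}k\log^2(en/k)$.*

### 1.5. *Nearly Square Matrices*

Two supplements describe what happens when $\delta$ is large. Their positive halves follow quickly from inequalities of Reis and Rothvoss [18]. We add examples showing that they are sharp.

**Theorem 3.** *For all $\delta<1$ sufficiently close to $1$,*

$$\tfrac12-\sqrt{1-\delta}\ \le\ \rho_U(\delta)\ \le\ \tfrac12-\tfrac15\sqrt{1-\delta}.$$

**Theorem 4.** *For $\frac12<\delta<1$ there is $c(\delta)>0$ such that every real matrix with $n$ columns and rank at least $\delta n$ has a uniquely recoverable set of size at least $c(\delta)n$. On the other hand, for each $d\ge3$ there is a centrally symmetric $d$-polytope $AC^n$ with $2n$ vertices, $n=2d-2$, for which no set of size $2$ is uniquely recoverable.*

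This indicates where the difficulty in Theorem 1 lies. For $\delta\le\frac12$, every recoverable set with more than one element may be on the verge of failing. No argument that leaves room in its inequalities can then find one.

### 1.6. *Earlier Work*

Copies of $\ell_1^k$ with bounded distortion are a classical subject of Banach space theory; see Elton [6] and Bourgain, Kalton and Tzafriri [3]. Exact copies of proportional dimension are known for special matrices. For incidence matrices of graphs they come from Frank's theorem on joins [8], and for transportation cost spaces from Khan, Mim and Ostrovskii [15]. The family of uniquely recoverable sets of a given matrix is studied in [14]. The inequalities of [18] handle arbitrary matrices when $d/n$ stays above $\frac12$. We know of no earlier proportional bound for arbitrary matrices when $d\le n/2$.

The closest work is topological. Adiprasito, Avvakumov and Karasev [1], in triangulating projective space, built polytopes with $\kappa(P)=1$ and subexponentially many vertices. With the refinement in [9], their number of vertices is $\exp(O(\sqrt{d\log d}))$. Frick, Hosseini and Vasileuski [11] interpreted these examples in terms of VC dimension.

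Frick, Hosseini, Myzelev, Narnapatti and Vasileuski [10] then proved that a complex with $2n$ vertices and $N$ facets has genus $O(\log N\log 2n)$. They deduced that $\kappa(P)=1$ forces $n\ge\exp(\Omega(\sqrt d))$. Using a disambiguation theorem of Alon, Hanneke, Holzman and Moran [2], they also obtained $\gamma(K)=O(k\log^3n)$ [10, Corollary 14]. For our question this gives $\kappa(d,n)\ge cd/\log^3n$, which is not proportional to $d$ even when $n=2d$. See also [19] for bounds by products of logarithms on the related list replicability number.

Our proof uses the central idea of [10], which is to bound Morse indices by the trace of a Hessian. We make two changes. First, we do not cover $K$ by facets of $C$. We only approximate it, using the prediction rule of Haussler, Littlestone and Warmuth [13], which was applied to partial concept classes in [2]. This saves one logarithm. Second, we treat large coordinates separately and use a different Morse function on the rest. This replaces $\log n$ by $\log(en/k)$, and is what makes the dimension proportional.

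## 2. Sections and Shattered Sets

We identify faces of $C$ with sign vectors $\sigma\in\{-1,0,1\}^n$. A complex $K$ is then a set of sign vectors closed under negation and under replacing entries by $0$. Its underlying space is

$$|K|=\{x:\|x\|_1=1,\ \operatorname{sgn}x\in K\},$$

and $\gamma(K)$ means $\gamma(|K|)$. We write $x_S$ for $x$ with its entries outside $S$ replaced by $0$.

Let $A$ have rank $d$ and columns $a_1,\dots,a_n\in\mathbf R^d$. The polytope $P=AC$ is the unit ball of the norm $\|z\|_P=\min\{\|x\|_1:Ax=z\}$, whose dual norm is $\|A^ty\|_\infty$. Define $K(A)$ to be the set of sign vectors $\sigma$ for which some $y\in\mathbf R^d$ satisfies

$$\|A^ty\|_\infty\le1,\qquad\langle y,a_i\rangle=\sigma_i\quad\text{whenever }\sigma_i\ne0.\tag{2.1}$$

The equivalences in the next lemma are standard.

**Lemma 2.1.** *For nonempty $S\subset[n]$ the following are equivalent:*

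(a) *$S$ is recoverable, that is, $\|Ax\|_P=\|x\|_1$ for all $x$ supported on $S$;*

(b) *$K(A)$ shatters $S$;*

(c) *$\|w_S\|_1\le\|w_{S^c}\|_1$ for all $w\in\ker A$.*

*Moreover $\kappa(P)=\operatorname{vc}(K(A))$, and this dimension is attained by an intrinsic section. If $P$ is simplicial with $2n$ vertices, recoverable sets are uniquely recoverable.*

*Proof.* Assume (a), and let $\sigma$ have support $S$. A norming functional for $A\sigma$ satisfies (2.1), so (b) holds. Assume (b), and let $x$ be supported on $S$. Take $y$ from (2.1) with $\sigma=\operatorname{sgn}x$. Then $\|x\|_1=\langle y,Ax\rangle\le\|Ax\|_P$, so (a) holds. Next, (a) gives (c) because $Aw_S=-Aw_{S^c}$. Finally, (c) gives (a) because

$$\|x+w\|_1\ge\|x\|_1-\|w_S\|_1+\|w_{S^c}\|_1 .$$

By (a), the columns in a shattered set span a section which is a cross polytope. Conversely, let $\operatorname{conv}\{\pm z_1,\dots,\pm z_k\}$ be a $k$-dimensional section of $P$. Write each $z_j$ as a convex combination of vertices, and pick a vertex $v_j$ with positive coefficient. For any signs $s_1,\dots,s_k$, the Hahn–Banach theorem gives a functional of dual norm $1$ taking the value $s_j$ at $z_j$ for each $j$. It must also take the value $s_j$ at $v_j$. Hence the $v_j$ are, up to sign, $k$ distinct columns of $A$ forming a shattered set.

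For the last assertion, take $x\neq0$ and $y$ as in the proof of (b)$\Rightarrow$(a). Any minimizer $x'$ has $\|x'\|_1=\langle A^ty,x'\rangle$, so it is supported on $J=\{i:|\langle y,a_i\rangle|=1\}$. Up to sign, the columns in $J$ are the vertices of a proper face, which is a simplex. They are therefore linearly independent, and $x'=x$. $\square$

**Lemma 2.2.** $\gamma(K(A))\ge d$.

*Proof.* For a nonempty proper face $F$ of $P$, let $\sigma^F_i=\pm1$ if $\pm a_i\in F$, and $\sigma_i^F=0$ otherwise. Then $\sigma^F$ is a nonzero member of $K(A)$. Send the barycenter of $F$ to $\sigma^F/\|\sigma^F\|_1$, and extend affinely over the barycentric subdivision of $\partial P$. The simplex of a chain $F_1\subset\dots\subset F_r$ is sent into the face $\sigma^{F_r}$. We obtain an odd continuous map $\partial P\to|K(A)|$, and the Borsuk–Ulam theorem applies. $\square$

We also need a standard property of the genus, proved in the Appendix. By convention $\gamma(\emptyset)=0$.

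**Lemma 2.3.** *Let $X\subset\mathbf R^n\setminus\{0\}$ be compact and symmetric, and let $g:X\to\mathbf R^p$ be odd and continuous. Then $\gamma(X)\le p+\gamma(g^{-1}(0))$.*

## 3. The Lower Bound on Sections

We reduce (1.2) and the lower bound in Theorem 1 to two lemmas, which are proved in Sections 4 and 5.

### 3.1. *Two Lemmas*

The first says that a complex of small VC dimension can be predicted by a short list of sign vectors.

**Lemma 3.1.** *Let $\operatorname{vc}(K)=k\le n/4$. There is a symmetric set $\mathcal H\subset\{-1,1\}^n$ with $\log\#\mathcal H\le4k\log(en/k)$ such that*

$$\max_{h\in\mathcal H}\langle h,x\rangle\ge\tfrac12,\qquad x\in|K| .$$

The second says that a short list can only predict a set of small genus.

**Lemma 3.2.** *Let $\mathcal H\subset\{-1,1\}^n$ be nonempty and symmetric, and let $T$ be an integer with $8\log\#\mathcal H\le T\le n$. Then*

$$X=\Big\{x:\|x\|_1=1,\ \max_{h\in\mathcal H}\langle h,x\rangle\ge\tfrac12\Big\}$$

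*satisfies $\gamma(X)\le14\,T\log(en/T)$.*

### 3.2. *Proof of* (1.2)

Put $T=\lceil32k\log(en/k)\rceil$, so that $4k\le T\le33k\log(en/k)$. If $T>n$, then $\gamma(K)\le n<T$ and we are done. Otherwise both lemmas apply and $|K|\subset X$. Hence

$$\gamma(K)\le14\,T\log(en/T)\le462\,k\log^2(en/k).\qquad\square$$

### 3.3. *Back to Polytopes*

An elementary calculation, given in the Appendix, inverts (1.2). For every real $t>0$,

$$\gamma(K)\ge t\quad\Longrightarrow\quad\operatorname{vc}(K)\ge10^{-5}\,\frac{t}{\log^2(en/t)}.\tag{3.1}$$

Take $K=K(A)$ and $t=d$. Lemmas 2.1 and 2.2 give the lower bound in Theorem 1, and parts 1 and 3 of Corollary 1.2.

For part 2, write the subspace as the range of $A^t$ and let $S$ be shattered. By (2.1), the projection of the section onto $\mathbf R^S$ contains every vertex of $[-1,1]^S$. Being convex and contained in that cube, it equals the cube.

For part 4, suppose that the recoverable sets chosen so far have union $R$, with $\#R<d/2$. Apply Lemma 2.3 to the coordinate projection onto $\mathbf R^R$. It shows that the subcomplex $\{\sigma\in K(A):\sigma_R=0\}$ has genus at least $d/2$. By (3.1) there is a recoverable set disjoint from $R$, of size at least $10^{-5}(d/2)/\log^2(2en/d)$. We repeat until $\#R\ge d/2$. $\square$

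## 4. Predicting Signs

We prove Lemma 3.1. The tool is the following theorem of Haussler, Littlestone and Warmuth [13].

*Let $U$ be finite and $\mathcal K\subset\{-1,1\}^U$. Suppose that no $k+1$ coordinates carry all $2^{k+1}$ sign patterns among the members of $\mathcal K$. Join two members when they differ in exactly one coordinate. Then the edges can be directed so that every out-degree is at most $k$.*

For $U\subset[n]$, let $K_U$ be the set of members of $K$ with support exactly $U$. Since $K$ is closed under deleting entries, $K_U$ satisfies the hypothesis. Fix such an orientation for every $U$.

For $\tau\in K$ we define $h^\tau\in\{-1,1\}^n$. If $\tau_i\ne0$, put $h^\tau_i=\tau_i$. If $\tau_i=0$, consider the two sign vectors $\tau\pm e_i$.

- If exactly one lies in $K$, let $h_i^\tau$ be its $i$th entry.
- If both do, they are joined by an edge. Let $h_i^\tau$ be the $i$th entry of its head.
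- If neither does, put $h^\tau_i=1$.

Let $\mathcal H$ consist of the vectors $\pm h^\tau$, where $\tau\in K$ has fewer than $4k$ nonzero entries. Then

$$\#\mathcal H\le2\sum_{j<4k}2^j\binom nj\le2^{4k}\Big(\frac{en}{4k}\Big)^{4k}\le\Big(\frac{en}k\Big)^{4k}.$$

Now fix $x\in|K|$ and put $\sigma=\operatorname{sgn}x$. Draw indices $i_1,\dots,i_{4k}$ independently, choosing $i$ with probability $|x_i|$. Let $U$ be the set of indices drawn, and put $U_j=\{i_l:l\ne j\}$ and $\tau(j)=\sigma_{U_j}$. Call $j$ a *mistake* if $h^{\tau(j)}$ and $\sigma$ disagree in coordinate $i_j$.

If $j$ is a mistake, then $i_j\notin U_j$. Moreover, $K_U$ then has an edge in direction $i_j$ leaving $\sigma_U$. Different mistakes give different edges, so there are at most $k$ mistakes.

By exchangeability, $j=4k$ is a mistake with probability at most $\frac14$. Since $i_{4k}$ is independent of $\tau(4k)$, some value $\tau$ of $\tau(4k)$ has

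$$\sum_{i:\ h^\tau_i\ne\sigma_i}|x_i|\le\tfrac14 .$$

Then $h^\tau\in\mathcal H$ and $\langle h^\tau,x\rangle\ge\frac12$. $\square$

## 5. Bounds on the Genus

We prove Lemma 3.2. Put $N=\#\mathcal H$. It is convenient to rescale and work with $Y=TX$.

### 5.1. *Removing Large Coordinates*

Let $\eta(x)_i=\operatorname{sgn}(x_i)\max(|x_i|-1,0)$. For $x\in Y$ we have $\|x\|_1=T$, so $\eta(x)$ has fewer than $T$ nonzero entries. Choose a $T$ by $n$ matrix $V$ in which any $T$ columns are independent. The odd map $x\mapsto V\eta(x)$ vanishes on $Y$ exactly at the points of

$$Y_0=\{x\in Y:\|x\|_\infty\le1\}.$$

Lemma 2.3 gives

$$\gamma(X)=\gamma(Y)\le T+\gamma(Y_0).\tag{5.1}$$

We may assume that $Y_0$ is nonempty.

### 5.2. *A Nearly Convex Function*

Put $a=T/n$ and $\beta=4\operatorname{arsinh}(n/T)$, and define

$$r(t)=\frac1\beta\int_0^t\operatorname{arsinh}(u/a)\,du,\qquad\ell(x)=\sum_{i=1}^n\sqrt{a^2+x_i^2}.$$

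The function $r$ is a form of the hyperbolic entropy used in online learning [12]. It is smooth, even and nonnegative, and

$$r''(t)=\frac1{\beta\sqrt{a^2+t^2}},\qquad r(t)\le\frac{|t|}4\quad\text{for }|t|\le1.\tag{5.2}$$

The function $\ell$ is smooth and convex, and $\|x\|_1\le\ell(x)\le\|x\|_1+T$.

Choose a smooth, convex, nondecreasing function $\psi$ with $\psi(u)=0$ for $u\le2T$ and $\psi(u)\ge u$ for $u\ge3T$. Set

$$\Lambda(x)=\log\Big(\frac1N\sum_{h\in\mathcal H}e^{\langle h,x\rangle}\Big),\qquad F(x)=\sum_{i=1}^nr(x_i)+\psi(\ell(x))-\Lambda(x).$$

Then $F$ is smooth and even. We need three properties.

(i) *$F\le-T/8$ on $Y_0$.* There $\ell\le2T$, so the middle term vanishes. The first term is at most $T/4$ by (5.2). Also $\Lambda\ge T/2-\log N\ge3T/8$.

(ii) *The set $\Omega=\{F<0\}$ omits the origin and lies in $\{\ell<3T\}$.* Indeed $F(0)=0$. If $\ell(x)\ge3T$, then $\Lambda(x)\le\|x\|_1$ gives $F(x)\ge\ell(x)-\|x\|_1\ge0$. In particular, $F$ is bounded on $\Omega$, and $\{F\le b\}$ is a compact subset of $\Omega$ for every $b<0$.

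(iii) *At each point of $\Omega$, the Hessian of $F$ has at most $m=\lfloor3\beta T\rfloor$ nonpositive eigenvalues.* Since $\psi\circ\ell$ is convex,

$$\nabla^2F\succeq D-\Sigma,\qquad D=\operatorname{diag}(r''(x_i)),\quad\Sigma=\nabla^2\Lambda .$$

Here $\Sigma$ is the covariance matrix of a random element of $\mathcal H$, drawn with probability proportional to $e^{\langle h,x\rangle}$. So $\Sigma\succeq0$ and $\Sigma_{ii}\le1$. By (5.2) and (ii),

$$\operatorname{tr}\big(D^{-1/2}\Sigma D^{-1/2}\big)\le\sum_i\frac1{r''(x_i)}=\beta\,\ell(x)<3\beta T.$$

At most $m$ eigenvalues of this positive semidefinite matrix are $1$ or more. Hence $D-\Sigma$ is positive definite on a subspace of codimension at most $m$, which proves (iii).

### 5.3. *Morse Theory*

This step is standard; compare [10, Lemma 4]. By (ii), $M=\Omega/\{\pm1\}$ is a smooth manifold, and $F$ descends to a bounded function on it. We use the Euclidean charts on $M$, which are unique up to sign.

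By [17, Corollary 6.8] there is a Morse function $G$ on $M$ with $|G-F|<T/64$ everywhere, which is as close to $F$ as we wish, with two derivatives, on the compact set $M_1=\{F\le-T/64\}$. The condition in (iii) is open. We may therefore arrange that every critical point of $G$ in $M_1$ has Morse index at most $m$.

Choose a regular value $b\in(-3T/32,-T/16)$ of $G$, and put $M_0=\{G\le b\}$. This set is contained in $M_1$, so it is compact. By (i) it contains the image of $Y_0$. The fundamental theorem of Morse theory [17, Section 3] shows that $M_0$ has the homotopy type of a CW complex of dimension at most $m$.

The double cover of $M_0$ inside $\Omega$ is classified by a map $M_0\to\mathbf{RP}^\infty$. By cellular approximation this map is homotopic to one into $\mathbf{RP}^m$. Lifting gives an odd continuous map from the double cover to $S^m$. Thus $\gamma(Y_0)\le m+1$.

Finally, $\operatorname{arsinh}u\le\log(eu)$ for $u\ge1$. So (5.1) gives

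$$\gamma(X)\le T+1+12\,T\log(en/T)\le14\,T\log(en/T).\qquad\square$$

## 6. Polytopes without Large Cross Polytope Sections

We now prove the sharpness statements in Theorems 1 and 2. The examples are direct sums of polytopes with $\kappa=1$, that is, with no parallelogram as a central section. Such polytopes were constructed in [1], but with slightly too many vertices for our purpose. We build them from the polytopes used by Figiel, Lindenstrauss and Milman [7] to show that their inequality on vertices and facets is sharp.

### 6.1. *A Hanner Polytope Plus Its Polar*

For polytopes in complementary coordinate subspaces, write $P_1\oplus P_2$ for the convex hull of their union. The *Hanner polytopes* are generated from $[-1,1]$ by the operations $\times$ and $\oplus$. Polarity exchanges the two operations.

**Lemma 6.1.** *Let $H$ be a Hanner polytope and $y\ne0$. Suppose $\langle y,\cdot\rangle$ attains its maximum over $H$ at the vertex $u$, and its maximum over $H^\circ$ at the vertex $v$. Then $\langle u,v\rangle=1$.*

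*Proof.* In dimension one, $u=v=\operatorname{sgn}y$. In higher dimension, the statement is symmetric in $H$ and $H^\circ$, so we may assume $H=H_1\oplus H_2$ and $H^\circ=H_1^\circ\times H_2^\circ$. Write $y=(y_1,y_2)$ and $v=(v_1,v_2)$, and say $u=(u_1,0)$.

Since $\langle y,u\rangle>0$, we have $y_1\ne0$. The vertices $u_1$ and $v_1$ maximize $\langle y_1,\cdot\rangle$ over $H_1$ and $H_1^\circ$. By induction, $\langle u,v\rangle=\langle u_1,v_1\rangle=1$. $\square$

**Lemma 6.2.** *Let $t\ge1$, and let $q$ be a positive integer with $q\le\lceil\log^2(et)/49\rceil$. There is a centrally symmetric $q$-polytope $Q$ with at most $2t$ vertices and $\kappa(Q)=1$.*

*Proof.* Take the Minkowski sum $Q=H+H^\circ$, where $H$ is a Hanner polytope to be chosen below.

Suppose that $\kappa(Q)\ge2$. By Lemma 2.1 there are vertices $z,z'$ such that $z$ and $z'$ lie on a common proper face, and so do $z$ and $-z'$. Write $z=u+v$ and $z'=u'+v'$, with $u,u'$ vertices of $H$ and $v,v'$ vertices of $H^\circ$. A functional maximized over $Q$ at a sum is maximized at both summands. So Lemma 6.1 gives $\langle u,v'\rangle=1$ from the first face and $\langle u,-v'\rangle=1$ from the second. This is impossible, and $\kappa(Q)=1$.

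To count vertices, write $p(H)=f_0(H)f_0(H^\circ)$, where $f_0$ is the number of vertices. Each vertex $u+v$ of $Q$ has $\langle u,v\rangle=1$, by Lemma 6.1. At most half of all pairs $(u,v)$ have this property, so $f_0(Q)\le p(H)/2$.

Let $H^{(0)}=[-1,1]$ and

$$H^{(j+1)}=(H^{(j)}\times H^{(j)})\oplus(H^{(j)}\times H^{(j)}).$$

Vertex numbers multiply under $\times$ and add under $\oplus$. Hence $p(H^{(j+1)})=8\,p(H^{(j)})^2$. It follows that $H^{(j)}$ has dimension $4^j$ and $p(H^{(j)})=32^{2^j}/8$. Deleting segments from the expression for $H^{(j)}$ gives Hanner polytopes of every smaller dimension, and does not increase $p$. Thus for every $q\le4^j$ we can achieve

$$f_0(Q)\le2\cdot32^{2^j-1}.$$

Take the largest $j\ge0$ with $32^{2^j-1}\le t$. Then $2^{j+1}\log32>\log(32t)$. Since $4\log^232<49$, this gives $4^j\ge\lceil\log^2(et)/49\rceil$, as required. $\square$

### 6.2. *Direct Sums*

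The polytope $P_1\oplus P_2$ comes from a block diagonal matrix. A set satisfies condition (c) of Lemma 2.1 exactly when its parts in the two blocks do. Therefore

$$\kappa(P_1\oplus P_2)=\kappa(P_1)+\kappa(P_2).\tag{6.1}$$

*The upper bound in Theorem 1.* Put $t=n/d$ and $q=\lceil\log^2(et)/49\rceil$. Write $d$ as a sum of $s=\lceil d/q\rceil$ positive integers, each at most $q$. Take the direct sum of the polytopes of these dimensions from Lemma 6.2. It has at most $2st\le2n$ vertices. By (6.1) it has $\kappa=s\le\lceil49d/\log^2(en/d)\rceil$. $\square$

*The example in Theorem 2.* Put $t=n/k$ and $q=\lceil\log^2(et)/49\rceil$. Take the direct sum of $k$ copies of the $q$-polytope from Lemma 6.2. Write it as $AC^n$, adding zero columns if necessary. Then $\operatorname{vc}(K(A))=k$ by (6.1), and $\gamma(K(A))\ge kq$ by Lemma 2.2. $\square$

*Proof of Corollary 1.1.* The number $\kappa(d,n)$ is nonincreasing in $n$. With (6.1), this shows that $\kappa(d,\lfloor d/\delta\rfloor)$ is subadditive in $d$. By Fekete's lemma the limit exists, and

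$$\rho_U(\delta)=\inf_{d\ge1}\ \kappa(d,\lfloor d/\delta\rfloor)/d.\tag{6.2}$$

The assertions follow from (6.2) and (1.1). $\square$

## 7. Theorems 3 and 4

Let $m=n-d$. We may assume $m\ge1$, since otherwise $[n]$ is uniquely recoverable. Write

$$\ker A=\{(\langle b_i,\xi\rangle)_{i\le n}:\xi\in\mathbf R^m\},$$

and put $Z_S=\sum_{i\in S}[-b_i,b_i]$ and $Z=Z_{[n]}$. Comparing support functions shows that $Z_S\subset\theta Z$ if and only if $\|w_S\|_1\le\theta\|w\|_1$ for all $w\in\ker A$. Thus $S$ is recoverable exactly when $Z_S\subset\frac12Z$. It is uniquely recoverable when $Z_S\subset\theta Z$ for some $\theta<\frac12$.

Let $S$ contain each index independently with probability $p$. Reis and Rothvoss [18] prove that

$$\operatorname{Prob}\{Z_S\subset\theta Z\}\ge(1-p/\theta)^m,\qquad0<p<\theta\le1,\tag{7.1}$$

$$\operatorname{Prob}\{Z_S\subset\tfrac12Z\}\ge e^{-2m},\qquad p=\tfrac12.\tag{7.2}$$

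Here (7.1) is their Theorem 17 applied to the body $\theta Z$. Inequality (7.2) is their Lemma 18 applied to the volume function in the proof of their Theorem 20.

### 7.1. *Proof of Theorem* 3

For $p=\frac12$ and $t>\sqrt{mn}$, Hoeffding's inequality gives

$$\operatorname{Prob}\{\#S\le n/2-t\}\le e^{-2t^2/n}<e^{-2m}.$$

With (7.2), this yields $\kappa(d,n)\ge n/2-\sqrt{n(n-d)}$. Hence $\rho_U(\delta)\ge\delta^{-1}(\frac12-\sqrt{1-\delta})$, which implies the lower bound.

For the upper bound we use the classical estimate for the Gale–Berlekamp switching game. Let $n=r^2$, with $r\ge2$. Choose $A$ whose kernel consists of the $r$ by $r$ arrays $w_{ij}=x_i-y_j$. The kernel has dimension $2r-1$, so $d=(r-1)^2$.

Let $S$ be recoverable, and put $s_{ij}=1$ on $S$ and $s_{ij}=-1$ off $S$. For $x,y\in\{-1,1\}^r$ we have $|w_{ij}|=1-x_iy_j$. So condition (c) of Lemma 2.1 reads

$$2\,\#S-r^2\le\sum_{i,j}s_{ij}x_iy_j .$$

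Take $y$ uniformly at random, and choose $x_i$ opposite in sign to $\sum_js_{ij}y_j$. This sum has second moment $r$ and fourth moment at most $3r^2$. By Hölder's inequality, its absolute value has mean at least $\sqrt{r/3}$. Averaging gives $2\,\#S\le r^2-r\sqrt{r/3}$.

Given $\delta$, take the least $r$ with $(1-1/r)^2\ge\delta$. Then $n\le d/\delta$, and $r\sim2/(1-\delta)$ as $\delta\to1$. By (6.2),

$$\rho_U(\delta)\le\frac{r^2}{(r-1)^2}\Big(\frac12-\frac1{\sqrt{12r}}\Big)=\frac12-(1+o(1))\sqrt{\frac{1-\delta}{24}} .$$

Since $\sqrt{24}<5$, the theorem follows. $\square$

### 7.2. *Proof of Theorem* 4

Fix $\theta\in(1-\delta,\frac12)$. Comparing derivatives at $p=0$, we can choose $p\in(0,\theta)$ with $(1-p/\theta)^{1-\delta}>1-p$. Then choose $\lambda\in(0,1)$, and after it $c>0$, so small that

$$\lambda^{-c}(1-p+p\lambda)<(1-p/\theta)^{1-\delta}.$$

By Markov's inequality applied to $\lambda^{\#S}$, the $n$th power of the left side bounds $\operatorname{Prob}\{\#S\le cn\}$. Since $m\le(1-\delta)n$, inequality (7.1) shows that some $S$ with $\#S>cn$ has $Z_S\subset\theta Z$. This set is uniquely recoverable.

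For the second assertion take the prism $C^{d-1}\times[-1,1]$, with columns $(e_i,1)$ and $(e_i,-1)$ for $1\le i\le d-1$. When $d\ge3$, any two columns occur together in a relation

$$(e_i,1)-(e_i,-1)-(e_j,1)+(e_j,-1)=0,\qquad i\ne j.$$

Let $S$ consist of those two columns, and let $w$ be the coefficient vector of the relation. Then $w_S$ and $-w_{S^c}$ are distinct vectors with the same image and the same $\ell_1$ norm. So $S$ is not uniquely recoverable. $\square$

## Appendix

*Proof of Lemma* 2.3

Put $m=\gamma(g^{-1}(0))$, and choose an odd continuous map $g^{-1}(0)\to\mathbf R^m\setminus\{0\}$. By Tietze's theorem it extends to a continuous map $f:X\to\mathbf R^m$. Replacing $f(x)$ by $(f(x)-f(-x))/2$, we may take $f$ to be odd. Then $(g,f):X\to\mathbf R^{p+m}$ is odd and never vanishes. $\square$

*Proof of* (3.1)

Let $k=\operatorname{vc}(K)$ and $L=\log(en/t)$. Since $t\le\gamma(K)\le n$, we have $L\ge1$. Define $v>0$ by $t/k=v^2L^2$. We must show that $v^2\le10^5$, and may assume $v\ge1$. Using (1.2) and $2\log L\le L$,

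$$vL\le23\log(en/k)=23\,(L+2\log L+2\log v)\le46\,L\,(1+\log v).$$

The inequality $v\le46(1+\log v)$ fails for $v\ge316$. Hence $v^2<316^2<10^5$. $\square$
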